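\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{On Edge Paths for Integer and Mixed-Integer Programming:\\ From Kalai--Kleitman to Integer Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomially many Graver augmentations solve an integer-linear program. We ask how many steps are needed if, as in the simplex method, each step must follow an edge of the convex hull of the feasible solutions. This hull can have exponentially many facets, and the known general bounds on its diameter are exponential in the input size. We extend the quasi-polynomial bound of Kalai and Kleitman to all integer and mixed-integer hulls. For a constraint matrix with $n$ columns, an $r$-dimensional kernel and subdeterminants at most $\Delta$, the diameter is at most $(4n)^{2\log r+2\log\log(2r\Delta)+13}$. The optimum of an integer program can even be reached in quasi-polynomially many steps along a path on which the optimality gap never grows by more than a factor $1+\eta$. This tolerance cannot be dropped: we construct integer programs in which every monotone edge path from a given vertex to the optimum has length $2^{\Omega(n)}$. Finally, we bound the diameter of the integer hull polynomially in $n$ and the largest entry in the Graver basis, which gives $O(N^6\log N)$ for $N$-fold programs with fixed blocks.

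\medskip\noindent
\emph{Key words:} integer hull, diameter, Kalai--Kleitman bound, augmentation, Graver basis, primal cutting planes.

\noindent
\emph{MSC:} Primary 90C10; secondary 52B05, 52B20, 90C11.
\end{abstract}

\section{Introduction.}

The optimization problems in this paper have the form
\begin{equation}\label{milp}
\min\{\,c^\T x : Ax=b,\ 0\le x\le u,\ x\in\Z^p\times\R^{n-p}\,\},
\end{equation}
with $A\in\Z^{d\times n}$, $b\in\Z^d$, $c\in\Z^n$ and $u\in(\Z\cup\{\infty\})^n$. The extreme cases $p=0$ and $p=n$ are linear programs (LPs) and integer-linear programs (ILPs). We always assume that \eqref{milp} is feasible. Let $P$ be the polyhedron of its linear relaxation, and let $Q$ be the convex hull of its feasible solutions. By a theorem of Meyer \cite{Meyer}, $Q$ is a rational polyhedron, called the \emph{(mixed-)integer hull}. An \emph{edge path} of length $k$ is a sequence $x^0,\dots,x^k$ of vertices of $Q$ in which consecutive vertices are joined by an edge. The \emph{diameter} $\diam(Q)$ is the largest distance between two vertices, measured by edge paths. Our subject is the length of the shortest edge paths, in terms of the size of the description \eqref{milp}.

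For LPs, edge paths are the trajectories of the simplex method, and the question is classical. Kalai and Kleitman \cite{KK} proved that an $r$-dimensional polyhedron with $m$ facets has diameter at most $m^{\log r+2}$; see \cite{Todd,LGY} for refinements. Kalai \cite{Kalai} obtained a bound of the same kind for paths that improve the objective at every step. Bounds that are polynomial in the dimension and the subdeterminants are also known \cite{Bonifas,DH}. If steps may leave the edges and follow arbitrary circuits, a strongly polynomial number of them suffices, as Natura \cite{Natura} recently showed.

For ILPs, steps that may leave the edges are well understood. Hemmecke, Onn and Weismantel \cite{HOW} and De Loera, Hemmecke and Lee \cite{DHL} showed that deepest descent along the Graver basis needs only polynomially many augmentations. The latter paper also carried the Edmonds--Karp--Bland analysis of steepest descent over from LP to ILP. This gave a bound that depends on $A$ alone, and a strongly polynomial algorithm for $N$-fold programs (see \cite{KLO} for later progress). Its authors stressed the connection of these results with the diameters of polytopes.

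Much less is known about edge paths for ILPs, although these are the paths followed by primal cutting-plane methods \cite{Young,LL}. The Kalai--Kleitman theorem does not help directly, because $Q$ can have exponentially many facets. Naddef \cite{Naddef} and Kleinschmidt and Onn \cite{KO} proved that a lattice polytope in $[0,k]^n$ has diameter at most $kn$, which is exponential in the encoding length of $k$. The diameter is also at most the number of vertices \cite{HL,CHKM,BJK}, and at most the number of edge directions \cite{BDL}, all of which occur in the Graver basis \cite{Onn}. Both numbers can be exponential. To our knowledge, no general subexponential bound was available. On the negative side, Black \cite{Black} recently constructed unbounded polyhedra with $0/1$ vertices and exponential diameter, and lattice polytopes in $[0,3]^n$ that require exponentially long monotone paths. These examples are defined by exponentially many generators, so they leave open what happens for an ILP with few constraints.

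We fix some notation. Logarithms are to base two. Let $r:=n-\operatorname{rank}(A)$, which we assume is positive. Let $\Delta$ be the largest absolute value of a subdeterminant of $A$, where the empty determinant counts as $1$. Write $g\sqsubseteq v$ if $g_iv_i\ge0$ and $|g_i|\le|v_i|$ for all $i$. The \emph{circuits} of $A$ are the support-minimal nonzero vectors of $\ker(A)$, scaled to have coprime integer entries. These entries are at most $\Delta$ in absolute value. Every $v\in\ker(A)$ has a decomposition
\begin{equation}\label{conformal}
v=\sum_{j}\alpha_jg^j\quad\text{with at most $r$ circuits $g^j$,}\quad\alpha_j>0,\quad\alpha_jg^j\sqsubseteq v.
\end{equation}
The \emph{Graver basis} $\cG(A)$ consists of the $\sqsubseteq$-minimal nonzero vectors of $\ker(A)\cap\Z^n$, and it contains the circuits (see \cite{Graver,Onn}). We put $\Gamma:=\max\{\|g\|_\infty:g\in\cG(A)\}$. If $\alpha_j\ge1$ in \eqref{conformal}, then $g^j\sqsubseteq v$. Hence $\Gamma\le r\Delta$.

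\subsection{Our Contributions}

Our main result is that the Kalai--Kleitman theorem survives the passage from LP to integer and mixed-integer programming, while its monotone version does not. To locate the boundary, we measure how far a path is from being monotone. If \eqref{milp} has an optimal solution $x^{\min}$, we write $\gap(x):=c^\T(x-x^{\min})$.

\begin{definition}[Nearly monotone path]
Let $\eta\ge0$. An edge path $x^0,\dots,x^k$ is \emph{$\eta$-monotone} if $\gap(x^j)\le(1+\eta)\gap(x^i)$ for all $i<j$. It is \emph{monotone} if this holds with $\eta=0$.
\end{definition}

\begin{theorem}[Quasi-polynomial paths]\label{thm:main}
Let
\[
H(A):=(4n)^{\,2\log r\,+\,2\log\log(2r\Delta)\,+\,13}.
\]
\begin{enumerate}
\item[(a)] For all $b$, $u$ and $p$, the hull $Q$ of \eqref{milp} has diameter at most $H(A)$.
\item[(b)] Suppose that \eqref{milp} is an ILP with an optimal solution, and let $0<\eta\le1$. From every non-optimal vertex $x^0$ of $Q$, there is an $\eta$-monotone edge path to an optimal vertex of length at most $27\,\eta^{-3}H(A)\log(2\gap(x^0))$.
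\end{enumerate}
\end{theorem}

In particular, $\diam(Q)\le L^{O(\log L)}$, where $L$ is the binary encoding length of $A$ alone. The same proof covers systems of inequalities.

\begin{corollary}\label{cor:ineq}
Let $B\in\Z^{m\times r}$ have rank $r$ and subdeterminants at most $\Delta$ in absolute value, and let $b\in\Z^m$. If $\conv\{y\in\Z^r:By\le b\}$ is nonempty, its diameter is at most $(2m)^{2\log r+2\log\log(2r\Delta)+13}$.
\end{corollary}

When the coefficients have polynomially many bits in $r$, this is $m^{O(\log r)}$. Thus we recover the Kalai--Kleitman bound up to the constant in the exponent, but $m$ now counts the inequalities of the \emph{relaxation} rather than the facets of the hull. Some dependence on $\Delta$ is unavoidable, since Rubin \cite{Rubin} found triangles whose integer hulls are polygons with $\Omega(\log\Delta)$ vertices. We emphasize that Theorem~\ref{thm:main}, like the theorem of Kalai and Kleitman, asserts the existence of short paths and does not provide a pivot rule.

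The proof has to overcome a basic difficulty. Kalai and Kleitman recurse on facets, but a vertex of $Q$ need not lie on any facet of $P$. We call a constraint \emph{active} at a vertex if it blocks a move along a short lattice vector. Instead of passing to a facet, we add a penalty for that constraint to a linear function and pass to a sublevel set. The penalties also define the norm in which ``short'' is measured. Once no short vector is left, a transference theorem shows that the sublevel set has small diameter.

Next we show that $\eta$ cannot be set to zero, and that a polynomial dependence on $1/\eta$ is necessary.

\begin{theorem}[Exponential monotone paths]\label{thm:lower}
For every integer $s\ge2$, there are an ILP \eqref{milp} with $n=18s+12$ variables and entries of $O(s)$ bits, and a vertex $x^0$ of its bounded integer hull, with the following property. Every monotone edge path from $x^0$ to the optimum has length at least $2^s-2$. The same holds for $\eta$-monotone paths with $\eta\le2^{-6s-4}$.
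\end{theorem}

On these programs, deepest descent along the Graver basis needs only $O(s^2)$ augmentations, by \cite[Lemma 1]{DHL}. So an efficient augmentation algorithm for ILP \emph{must} leave the edges. This has a consequence for primal cutting-plane methods.

\begin{corollary}\label{cor:cuts}
Consider a method that adds inequalities valid for $Q$ and performs primal simplex pivots between feasible integer points. Started at $x^0$ in the ILP of Theorem~\ref{thm:lower}, it needs at least $2^s-2$ nondegenerate pivots, whichever cuts and pivot rule it uses.
\end{corollary}

\begin{proof}
A nondegenerate pivot traverses an edge of a polyhedron that contains $Q$. Both ends of this edge lie in $Q$, so it is also an edge of $Q$.
\end{proof}

When the Graver basis has small entries, we obtain a polynomial bound. It is an integer counterpart of the results in \cite{Bonifas,DH}.

\begin{theorem}[Small Graver entries]\label{thm:poly}
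In the ILP case, $\diam(Q)\le9nr\Gamma\,(\diam(P)+1)$. Consequently, $\diam(Q)=O(n^2r^4\Gamma^2\log(n+\Gamma))$.
\end{theorem}

Finally, consider an $N$-fold matrix
\[
\begin{pmatrix}A_1&\cdots&A_1\\ A_2&&\\ &\ddots&\\ &&A_2\end{pmatrix}
\]
with $N$ copies of the fixed blocks $A_1$ and $A_2$. Counting edge directions gives a diameter bound that is polynomial in $N$, but its degree is the Graver complexity of the blocks. Since $\Gamma$ is bounded independently of $N$ \cite{DHOW}, Theorem~\ref{thm:poly} gives an absolute exponent.

\begin{corollary}
For fixed blocks, the integer hull of every $N$-fold ILP has diameter $O(N^6\log N)$, uniformly in $b$ and $u$. This includes $3$-way transportation problems with two fixed dimensions.
\end{corollary}

\section{Proofs}

For the upper bounds, we add a slack variable for each finite $u_i$, and we declare it integer if $x_i$ is. This replaces $P$ and $Q$ by affinely isomorphic polyhedra, and it does not change $r$, $\Delta$ or $\Gamma$. So we may assume that
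\[
P=\{x\in\R^m:Ax=b,\ x\ge0\},\qquad m\le2n.
\]
We will repeatedly use the following standard lemma. Its first part is the idea behind \cite{Naddef,KO}.

\begin{lemma}\label{lem:descent}
Let $f$ be an affine function that is bounded below on a pointed polyhedron $Q$, and let $F$ be the face on which $f$ is minimal.
\begin{enumerate}
\item[(i)] From every vertex $x$, there is an edge path to $F$ along which $f$ strictly decreases. If $f$ is integral at all vertices, this path has length at most $f(x)-\min_Qf$.
\item[(ii)] For every $\rho\ge\min_Q f$, the vertices with $f\le\rho$ induce a connected subgraph of the graph of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a vertex outside $F$, the function $f$ decreases along some one-dimensional face. That face is bounded because $f$ is bounded below. This gives (i). Applying (i) to $F$, with a function that has a unique minimizer on $F$, shows that the graph of $F$ is connected. Together with (i), this gives (ii).
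\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:ineq}}

We work with a general lattice. Let $\Lambda\subset\mathbb Q^m$ be a nonzero lattice, let $a\in\mathbb Q^m$, and suppose that
\begin{equation}\label{latticeform}
S:=(a+\Lambda)\cap\R^m_{\ge0}\ne\emptyset,\qquad Q=\conv(S).
\end{equation}
Then $Q$ is a pointed polyhedron \cite{Meyer}, and its vertices lie in $S$. For $w\in\R^m_{\ge0}$, put $\|v\|_w:=\sum_iw_i|v_i|$.

A finite set $\cT\subset\Lambda\setminus\{0\}$ is a \emph{gauge set} if, for every $w\ge0$ and every nonzero $v\in\Lambda$, some $g\in\cT$ satisfies $\|g\|_w\le\|v\|_w$. The basic example is the Graver basis, which is a gauge set for $\ker(A)\cap\Z^m$.

For a finite set $U$ of nonzero vectors, let $\tau_i(U):=\max_{g\in U}|g_i|$, with $\tau_i(\emptyset):=0$. Write
\[
U'\prec U\quad\text{if}\quad U'\subseteq U\ \text{ and }\ \tau_i(U')<\frac{\tau_i(U)}{2m}\ \text{ for some } i.
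\]
The \emph{height} of $\cT$ is the largest $D$ for which there is a chain $U_D\prec\dots\prec U_0\subseteq\cT$. Note that $\emptyset\prec U$ whenever $U\neq\emptyset$. Both parts of Theorem~\ref{thm:main} come from the next statement.

\begin{proposition}\label{prop:main}
Let $Q$ be as in \eqref{latticeform}, and let $\Lambda$ have a gauge set $\cT$ of height $D$. Let $\psi$ be an affine function that is nonnegative on $Q$, and let $0<\eta\le1$. Then any two vertices with $\psi\le1$ are joined by an edge path on which $\psi\le1+\eta$, of length at most
\[
84\,m^{7/2}\,(2m)^{2\log(3D)}\,\eta^{-2}.
\]
\end{proposition}

\subsubsection{Proof of Proposition \ref{prop:main}.}

Call the two vertices $x^0$ and $x^1$. Let $G$ be the graph induced on the vertices of $Q$ with $\psi\le1+\eta$. It is connected by Lemma~\ref{lem:descent}. The \emph{layer} $L_k$ consists of the vertices at distance $k$ from $x^0$ in $G$. We fix the parameters
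\[
h:=\lfloor\log m\rfloor+1,\qquad
\mu_j:=\frac\eta2\,(2D)^{j-h}\quad(0\le j\le h),\qquad
\epsilon:=\frac{\mu_0}{2m},\qquad
T:=\frac{21\,m^{5/2}}{\epsilon\,\eta}.
\]
For $w\in\R^m_{\ge0}$ and $\rho\in\R$, define
\[
\psi_w(x):=\psi(x)+w^\T x,\qquad
C(w,\rho):=\{\text{vertices $x$ of $Q$}:\psi_w(x)\le\rho\},
\]
\[
\cT_w:=\{g\in\cT:\|g\|_w<\epsilon\}.
\]
We call $C(w,\rho)$ a \emph{cap}. Coordinate $i$ is \emph{$w$-active} at a vertex $x$ if $x_i<\tau_i(\cT_w)$. If $w'\ge w$, then $C(w',\rho)\subseteq C(w,\rho)$ and $\cT_{w'}\subseteq\cT_w$, so every $w'$-active coordinate is $w$-active.

\begin{lemma}\label{lem:caps}
Let $w\ge0$.
\begin{enumerate}
\item[(i)] If $\rho\le1+\eta$, the indices of the layers that meet $C(w,\rho)$ form an interval.
\item[(ii)] If $\cT_w\ne\emptyset$, every vertex has a $w$-active coordinate.
\item[(iii)] Suppose that $i$ is $w$-active at $x\in C(w,\rho)$. Let $\delta\ge\mu_0$ and $w':=w+\delta e_i/\tau_i(\cT_w)$. Then $x\in C(w',\rho+\delta)$ and $\cT_{w'}\prec\cT_w$.
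\end{enumerate}
\end{lemma}

\begin{proof}
(i) The cap is contained in $G$, and it is connected by Lemma~\ref{lem:descent}. Along an edge of $G$, the layer index changes by at most one.

(ii) Take $g\in\cT_w$. For a vertex $x$, the points $x+g$ and $x-g$ cannot both lie in $S$. So $x_i<|g_i|$ for some $i$.

(iii) The first claim follows from $0\le x_i<\tau_i(\cT_w)$. Every $g\in\cT_{w'}$ satisfies $\delta|g_i|/\tau_i(\cT_w)<\epsilon$, and hence $|g_i|<\tau_i(\cT_w)/(2m)$.
\end{proof}

The next lemma ends the recursion. In the spirit of Frank and Tardos \cite{FT}, it replaces a linear function by an integral one with small values. We use Banaszczyk's transference theorem \cite{Ban} in the following form: if all nonzero vectors of a Euclidean lattice of rank $k$ have length at least $\lambda$, then the dual lattice contains $k$ linearly independent vectors of length at most $k/\lambda$.

\begin{lemma}\label{lem:thin}
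If $\cT_w=\emptyset$ and $\rho\le1+\eta/2$, then $C(w,\rho)$ meets at most $T$ layers.
\end{lemma}

\begin{proof}
Since $\cT$ is a gauge set, $\|v\|_w\ge\epsilon$ for all nonzero $v\in\Lambda$. Put $|v|_w:=(\sum_iw_i^2v_i^2)^{1/2}$, so that $\|v\|_w/\sqrt m\le|v|_w\le\|v\|_w$. The vectors of $\spn\Lambda$ with $|v|_w=0$ form a rational subspace with no nonzero lattice point. That subspace is trivial, so $|\cdot|_w$ is a Euclidean norm on $\spn\Lambda$.

By the transference theorem, there is a basis $f_1,\dots,f_k$ of the linear forms on $\spn\Lambda$, with $k\le m$, such that each $f_j$ is integral on $\Lambda$ and satisfies $|f_j(v)|\le K\|v\|_w$, where $K:=m^{3/2}/\epsilon$. We regard $f_j$ as the affine function $x\mapsto f_j(x-a)$ on $Q$. It is integral at all vertices. Since $\psi$ and all coordinates are nonnegative on $Q$, we have
\begin{equation}\label{width}
|f_j(y)-f_j(x)|\le K\|y-x\|_w\le K\bigl(\psi_w(x)+\psi_w(y)\bigr)\qquad(x,y\in Q).
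\end{equation}

Let $\theta:=\eta/7$ and $M:=mK/(2\theta)$. Express the linear part of $M\psi_w$ on $\spn\Lambda$ as a combination of the $f_j$, and round each coefficient to a nearest integer. The resulting function $f$ is integral at all vertices. By \eqref{width}, the rounding changes the difference of the values at $y$ and $x$ by at most $M\theta(\psi_w(x)+\psi_w(y))$. Therefore
\begin{equation}\label{round}
f(y)-f(x)\ge M\bigl((1-\theta)\psi_w(y)-(1+\theta)\psi_w(x)\bigr)\qquad(x,y\in Q).
\end{equation}
Now let $x\in C(w,\rho)$. Inequality \eqref{round} has two consequences. First, $f$ is bounded below on $Q$, and
\[
f(x)-\min_Qf\le M(1+\theta)(1+\eta/2)\le 6mK/\eta.
\]
Second, every $y\in Q$ with $f(y)\le f(x)$ satisfies
\begin{equation}\label{stay}
\psi(y)\le\psi_w(y)\le\frac{1+\theta}{1-\theta}\Bigl(1+\frac\eta2\Bigr)\le1+\eta.
\end{equation}

By Lemma~\ref{lem:descent}, at most $6mK/\eta$ steps lead from $x$ to the face $F$ on which $f$ is minimal. By \eqref{width} and \eqref{stay}, each $f_j$ varies by at most $4K$ on $F$. We minimize $f_1$ over $F$, then $f_2$ over the resulting face, and so on. After at most $4mK$ further steps, we reach a vertex that does not depend on $x$. By \eqref{stay}, the whole path lies in $G$. So any two vertices of the cap are at distance at most $20mK/\eta\le T-1$ in $G$.
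\end{proof}

We now adapt the halving argument of Kalai and Kleitman, in the language of layers used in \cite{EHRR}. Caps, unlike faces, are not nested: the new cap in Lemma~\ref{lem:caps}(iii) may contain vertices outside the old one. We therefore count active coordinates in a cap that is larger by a margin $\mu_j$.

\begin{lemma}\label{lem:rec}
Let $0\le j\le h$, $w\ge0$ and $\rho+\mu_j\le1+\eta/2$. Let $I$ be an interval of indices such that $L_k$ meets $C(w,\rho)$ for each $k\in I$. Let $J$ be the set of coordinates that are $w$-active at some vertex of
\[
C(w,\rho+\mu_j)\cap\bigcup_{k\in I}L_k .
\]
If $|J|<2^j$, then $|I|\le(2D+1)^j\,T$.
\end{lemma}

\begin{proof}
We may assume that $I\ne\emptyset$, and we use induction on $j$. If $j=0$, then some vertex has no $w$-active coordinate. By Lemma~\ref{lem:caps}(ii), $\cT_w=\emptyset$, and Lemma~\ref{lem:thin} applies.

Let $j\ge1$. Put $\delta:=\mu_{j-1}$ and $T':=(2D+1)^{j-1}T$, and let $\rho_t:=\rho+2t\delta$. Note that $\rho_D=\rho+\mu_j$. Starting from $w^0:=w$ and $I_0:=I$, we construct weights $w^t\ge w$ and intervals $I_t\subseteq I$ such that
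\begin{enumerate}
\item[(A)] $\cT_{w^t}\prec\dots\prec\cT_{w^0}$;
\item[(B)] $L_k$ meets $C(w^t,\rho_t)$ for each $k\in I_t$;
\item[(C)] $|I|\le|I_t|+2tT'$.
\end{enumerate}
By (A), we always have $t\le D$, so the construction must stop. If $\cT_{w^t}=\emptyset$, then (B) and Lemma~\ref{lem:thin} give $|I_t|\le T$. In this case we stop, with $|I|\le T+2DT'\le(2D+1)T'$.

Otherwise the chain in (A) can be extended by $\emptyset$, so $t\le D-1$. For $k\in I_t$, let $J_k$ be the set of coordinates that are $w^t$-active at some vertex of $L_k\cap C(w^t,\rho_t+\delta)$. Since $w^t\ge w$ and $\rho_t+\delta\le\rho+\mu_j$, we have $J_k\subseteq J$.

Let $I'$ be the longest initial segment of $I_t$ over which the union of the sets $J_k$ has fewer than $2^{j-1}$ elements. Let $I''$ be the longest final segment with this property. Either may be empty. The induction hypothesis, applied with $w^t$ and $\rho_t$, gives $|I'|,|I''|\le T'$. Put $I_{t+1}:=I_t\setminus(I'\cup I'')$, so that (C) holds for $t+1$. If $I_{t+1}=\emptyset$, we stop, with $|I|\le2DT'$.

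Otherwise, write $I_{t+1}=\{k',\dots,k''\}$. By the maximality of $I'$ and $I''$, each of the sets
\[
\bigcup_{k\in I_t,\ k\le k'}J_k\qquad\text{and}\qquad\bigcup_{k\in I_t,\ k\ge k''}J_k
\]
has at least $2^{j-1}$ elements. Both lie in $J$, and $|J|<2^j$, so they share a coordinate $i$. Thus $i$ is $w^t$-active at vertices $x,y\in C(w^t,\rho_t+\delta)$, where $x$ lies in a layer of index at most $k'$ and $y$ lies in a layer of index at least $k''$. Put
\[
w^{t+1}:=w^t+\delta e_i/\tau_i(\cT_{w^t}).
\]
Lemma~\ref{lem:caps}(iii) gives (A) for $t+1$, and it shows that $x,y\in C(w^{t+1},\rho_{t+1})$. Since $\rho_{t+1}\le\rho_D\le1+\eta/2$, Lemma~\ref{lem:caps}(i) gives (B) for $t+1$.
\end{proof}

To finish the proof of Proposition~\ref{prop:main}, let $x^1\in L_k$. The cap $C(0,1)$ contains $x^0$ and $x^1$, so it meets each of $L_0,\dots,L_k$. There are only $m<2^h$ coordinates, so Lemma~\ref{lem:rec} applies with $j=h$, $w=0$ and $\rho=1$. It yields
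\[
k+1\le(2D+1)^hT=84\,m^{7/2}(2D+1)^h(2D)^h\eta^{-2}\le84\,m^{7/2}(3D)^{2\log(2m)}\eta^{-2}.
\]
This is the stated bound. \qed

\subsubsection{Bounding the height.}

\begin{lemma}\label{lem:height}
\begin{enumerate}
\item[(i)] Let $\cT\subset\R^m\setminus\{0\}$ be finite, with $\dim\spn\cT\le r$, and let $\gamma\ge1$. Suppose that each $g\in\cT$ satisfies $\|g\|_\infty\le\gamma$ and has the form $\alpha z$ with $\alpha\ge1$ and $z\in\Z^m$. Then the height of $\cT$ is at most $r\log(2r\gamma)$.
\item[(ii)] Scaling a set does not change its height. The height of a union of two sets is at most the sum of their heights.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a linearly independent set $E\subseteq\cT$, let $\nu(E)$ be the volume of the parallelepiped spanned by $E$, normalized so that the lattice $\Z^m\cap\spn E$ has determinant one. Put $\nu(\emptyset):=1$. If $E=\{\alpha_jz^j\}$, then $\nu(E)$ is $\prod_j\alpha_j$ times the index in $\Z^m\cap\spn E$ of the lattice generated by the $z^j$. Neither factor decreases when $E$ is enlarged. Moreover, $\nu(E)$ is at most the absolute value of any nonzero maximal minor of $E$. Hence $1\le\nu(E)\le(r\gamma)^r$. So for $U\subseteq\cT$, the number
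\[
\Phi(U):=\dim\spn U+\log\max\{\nu(E):E\subseteq U\text{ linearly independent}\}
\]
lies between $0$ and $r\log(2r\gamma)$.

It suffices to show that $U'\prec U$ implies $\Phi(U')\le\Phi(U)-1$. This is clear if the dimension drops. Otherwise, the maximum for $U'$ is attained by a basis $E\subseteq U'$ of $\spn U$. Choose $i$ with $\tau_i(U')<\tau_i(U)/(2m)$, and choose $g\in U$ with $|g_i|=\tau_i(U)$. Since $|E|\le m$, some coefficient in the expansion of $g$ in the basis $E$ exceeds $2$ in absolute value. Exchanging the corresponding basis vector for $g$ more than doubles $\nu$.

(ii) The first claim is clear. Consider a step $U'\prec U$ of a chain in $\cT^0\cup\cT^1$, with $i$ and $g$ chosen as above. If $g\in\cT^\ell$, then $U'\cap\cT^\ell\prec U\cap\cT^\ell$, and we assign the step to $\cT^\ell$. Since $V''\prec V'\subseteq V$ implies $V''\prec V$, the steps assigned to $\cT^\ell$ yield a chain of the same length in $\cT^\ell$.
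\end{proof}

\subsubsection{Proof of part (a) of Theorem \ref{thm:main}.}

In the ILP case, we could simply take $\cT=\cG(A)$. The following construction handles every $p$. Let $Z$ be the index set of the integer variables. Choose a positive multiple $N$ of $\Delta!$ such that $Nx$ is integral for every vertex $x$ of $Q$. Let $a$ be a vertex of $Q$, and put
\[
\Lambda:=\{v\in\ker(A):v_Z\in\Z^Z,\ Nv\in\Z^m\}.
\]
All points of $S=(a+\Lambda)\cap\R^m_{\ge0}$ are feasible. The set $S$ contains the vertices of $Q$, and it is closed under adding integral vectors of the recession cone of $Q$. Hence $Q=\conv(S)$, as in \eqref{latticeform}.

The number $N$ may be enormous, so we need a gauge set whose height does not depend on it. Let $\cT:=\cT^0\cup\cT^1$, where
\begin{align*}
\cT^0&:=\{g/N:g\in\cG(A),\ g_Z=0\},\\
\cT^1&:=\{g\in\Lambda\setminus\{0\}:\|g\|_\infty\le r\Delta,\ \ qg\in\Z^m\text{ for some }q\in\{1,\dots,\Delta\}\}.
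\end{align*}
We check that $\cT$ is a gauge set. Let $w\ge0$ and $0\ne v\in\Lambda$. If $v_Z=0$, take $g\in\cG(A)$ with $g\sqsubseteq Nv$. Then $g/N\in\cT^0$ and $\|g/N\|_w\le\|v\|_w$. If $v_Z\ne0$, decompose $v$ as in \eqref{conformal}. If some $\alpha_j\ge1$, then $g^j\in\cT^1$ and $g^j\sqsubseteq v$, and we are done.

In the remaining case, $\|v\|_\infty\le r\Delta$. Fix a closed orthant $O$ that contains $v$, and consider the polytope
\[
Y:=\{y\in\ker(A)\cap O:\ y_Z=v_Z,\ \|y\|_\infty\le r\Delta\}.
\]
It contains $v$ but not $0$. The function $\|\cdot\|_w$ is linear on $Y$, so some vertex $g$ of $Y$ has $\|g\|_w\le\|v\|_w$. The nonintegral coordinates of $g$ belong to linearly independent columns of $A$. By Cramer's rule, $qg$ is integral for some $q\in\{1,\dots,\Delta\}$. As $q$ divides $N$, we get $g\in\cT^1$.

Lemma~\ref{lem:height}(i) applies to $N\cT^0$ with $\gamma=r\Delta$, and to $\Delta\cT^1$ with $\gamma=r\Delta^2$. By Lemma~\ref{lem:height}(ii), the height of $\cT$ satisfies
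\[
D\le r\log(2r^2\Delta)+r\log(2r^2\Delta^2)\le4r\log(2r\Delta).
\]
Since $m\le2n$, $84(2n)^{7/2}\le(4n)^5$ and $2\log12<8$, the bound in Proposition~\ref{prop:main} is at most $H(A)\eta^{-2}$. Taking $\psi=0$ and $\eta=1$ proves part (a). \qed

\subsubsection{Proof of part (b) of Theorem \ref{thm:main}.}

Let $\eta':=\eta/3$, so that $(1+\eta')^2\le1+\eta$. We build the path in phases. A phase starts at a non-optimal vertex $y$. Proposition~\ref{prop:main}, applied with $\psi=\gap/\gap(y)$ and $\eta'$, gives a path from $y$ to an optimal vertex of length at most $9H(A)\eta^{-2}$. We follow it up to the first vertex whose gap is smaller than $\gap(y)/(1+\eta')$. Unless that vertex is optimal, the next phase starts there.

Every vertex of the phase except the last has gap at least $\gap(y)/(1+\eta')$. Every vertex of this or a later phase has gap at most $(1+\eta')\gap(y)$. So the whole path is $\eta$-monotone. Gaps are integers and $\log(1+\eta')\ge\eta'$, so the number of phases is at most
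\[
1+3\eta^{-1}\log\gap(x^0)\le3\eta^{-1}\log(2\gap(x^0)).
\]
Multiplying by the length of a phase proves part (b). \qed

\subsubsection{Proof of Corollary \ref{cor:ineq}.}

The map $y\mapsto b-By$ identifies the hull with a polyhedron of the form \eqref{latticeform}, where $\Lambda=B\Z^r$. Each support-minimal nonzero vector of $\spn\Lambda$ is a multiple of $Bz$, where $z$ is the cofactor vector of $r-1$ linearly independent rows of $B$. We have $Bz\in\Lambda$ and $\|Bz\|_\infty\le\Delta$. Decomposing into such vectors as in \eqref{conformal} shows that $\{g\in\Lambda\setminus\{0\}:\|g\|_\infty\le r\Delta\}$ is a gauge set. By Lemma~\ref{lem:height}, its height is at most $2r\log(2r\Delta)$. Now apply Proposition~\ref{prop:main} with $\psi=0$ and $\eta=1$, using $84m^{7/2}\le(2m)^7$ and $2\log6<6$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The geometric mechanism is due to Black \cite{Black}. One takes a polytope that projects onto exponentially many points of a parabola (see \cite{KRSZ}), and one widens its tangent cones until the chords of the parabola are no longer edges. The new task is to achieve this with few inequalities. For that we use a lattice simplex whose only interior lattice point lies very close to a facet. Simplices of this type go back to \cite{ZPW}, and we need one whose only boundary lattice points are its vertices.

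\begin{lemma}\label{lem:simplex}
In $\R^k$, let $p^0:=-e_1$ and $p^j:=e_j-\sum_{i>j}e_i$ for $1\le j\le k$. Let $\Sigma_k:=\conv\{p^0,\dots,p^k\}$ and $\varphi(\xi):=1-\sum_{j=1}^k2^{k-j}\xi_j$.
\begin{enumerate}
\item[(i)] We have $p^0+\sum_{j=1}^k\kappa_jp^j=0$, where $\kappa_1=1$ and $\kappa_j=2^{j-2}$ for $j\ge2$.
\item[(ii)] We have $\varphi(0)=1$, $\varphi(p^j)=0$ for $j\ge1$, and $\varphi(p^0)=2^{k-1}+1$.
\item[(iii)] $\Sigma_k$ is a simplex, described by $k+1$ inequalities with integer coefficients of $O(k)$ bits. Its only integer points are $0,p^0,\dots,p^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are direct computations. The vectors $p^1,\dots,p^k$ form a unitriangular matrix whose inverse has integer entries of absolute value at most $2^k$. By (i), $\Sigma_k$ is a simplex with $0$ in its interior. If $\xi=\sum_{j\ge1}t_jp^j$, its barycentric coordinates are $\lambda_0=\varphi(\xi)/\varphi(p^0)$ and $\lambda_j=t_j+\kappa_j\lambda_0$. Their nonnegativity is the required description.

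For the integer points we use induction on $k$, starting from $\Sigma_1=[-1,1]$. For $k\ge2$, deleting the last coordinate maps $p^0,\dots,p^{k-1}$ to the vertices of $\Sigma_{k-1}$, and it maps $p^k$ to $0$. So an integer point $\xi\in\Sigma_k$ maps to a vertex of $\Sigma_{k-1}$ or to $0$. In the first case, $\xi$ is the corresponding $p^j$. In the second case, $\xi\in\{-e_k,0,e_k\}$. The points of $\Sigma_k$ with last coordinate $-1$ are convex combinations of $p^1,\dots,p^{k-1}$, whose images are linearly independent. This excludes $-e_k$.
\end{proof}

\subsubsection{The program.}

Let $U:=2^s$. We use integer variables $x=(\beta_0,\dots,\beta_{s-1},\pi_0,\dots,\pi_{s-1})$ and the linear forms
\[
z_i(x):=\sum_{j<i}2^j\beta_j,\qquad z(x):=z_s(x),\qquad y(x):=\sum_{i<s}\bigl(4^i\beta_i+2^{i+1}\pi_i\bigr).
\]
Write $Mx\le q$ for the system of $6s$ inequalities
\[
0\le\beta_i\le1,\qquad0\le\pi_i\le U\beta_i,\qquad0\le z_i(x)-\pi_i\le U(1-\beta_i)\qquad(0\le i<s).
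\]
Here $q\ge0$, and each row of $M$ has $1$-norm at most $2U$. The integer solutions are given by $\beta\in\{0,1\}^s$ and $\pi_i=\beta_iz_i(x)$. They satisfy $z_{i+1}^2=z_i^2+4^i\beta_i+2^{i+1}\pi_i$. So they can be listed as $v^0,\dots,v^{U-1}\in[0,U]^{2s}$, with
\[
z(v^j)=j,\qquad y(v^j)=j^2 .
\]

Put $k:=5s+4$ and $W:=2^{k-1}+1=8U^5+1$. Our program maximizes $Wz(x)+\varphi(\xi)$ over $(x,\xi)\in\Z^{2s}\times\Z^k$ subject to
\begin{equation}\label{hard}
\xi\in\Sigma_k,\qquad 2Mx\le2q+\varphi(\xi)\mathbf 1,\qquad 0\le z(x)\le y(x)\le U^2\bigl(W-\varphi(\xi)\bigr).
\end{equation}
It has $7s+4$ variables, all bounded by $2^{O(s)}$ in absolute value, and $11s+8$ inequalities. Translating the variables, adding slacks and negating the objective brings it into the form \eqref{milp}, with $n=18s+12$.

We list its feasible solutions using Lemma~\ref{lem:simplex}. If $\varphi(\xi)\in\{0,1\}$, then the middle constraint of \eqref{hard} is equivalent to $Mx\le q$ for integer $x$, and the last one holds automatically. If $\xi=p^0$, the last constraint says that $z(x)=y(x)=0$. So the feasible solutions are:
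\begin{itemize}
\item the points $a^j:=(v^j,0)$, with objective value $Wj+1$;
\item the points $(v^j,p^i)$ with $i\ge1$, with objective value $Wj$;
\item certain points $(x,p^0)$, with objective value $W$. These include all integer $x$ with $z(x)=y(x)=0$ and $\|x\|_\infty\le2U^4$.
\end{itemize}
The unique optimum is $a^{U-1}$.

\subsubsection{Monotone paths in the program.}

Let $1\le j\le U-2$. The affine function $W(y(x)-2jz(x)+j^2)-\varphi(\xi)$ equals $-1$ at $a^j$ and is nonnegative at all other feasible solutions. So $a^j$ is a vertex of the integer hull. Let $K_j$ be the cone generated by the vectors $f-a^j$ with $f$ feasible. If $f$ is a neighbor of $a^j$, then $f-a^j$ spans an extreme ray of $K_j$.

The other feasible solutions that are at least as good as $a^j$ are the points $(v^l,p^i)$ and $a^l$ with $l>j$ and $i\ge1$. We show that none of them except $a^{j+1}$ is a neighbor of $a^j$. First,
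\[
(v^l,p^i)-a^j=(a^l-a^j)+\bigl((v^j,p^i)-a^j\bigr)
\]
is a sum of two linearly independent vectors of $K_j$, so it is not extreme.

Now let $l=j+t\le U-1$ with $t\ge2$, and put
\[
x^*:=t(t-1)v^j+j(j+1)(v^l-v^j)-tjl\,(v^{j+1}-v^j).
\]
Then
\begin{align*}
z(x^*)&=tj\bigl[(t-1)+(j+1)-l\bigr]=0,\\
y(x^*)&=tj\bigl[(t-1)j+(j+1)(2j+t)-(j+t)(2j+1)\bigr]=0,
\end{align*}
and $\|x^*\|_\infty\le(2U^2+U^3)U\le2U^4$. So both $(x^*,p^0)$ and $(0,p^0)$ are feasible. By Lemma~\ref{lem:simplex}(i),
\begin{align*}
j(j+1)(a^l-a^j)={}&tjl\,(a^{j+1}-a^j)+\bigl((x^*,p^0)-a^j\bigr)+\bigl(t(t-1)-1\bigr)\bigl((0,p^0)-a^j\bigr)\\
&+t(t-1)\sum_{i=1}^k\kappa_i\bigl((v^j,p^i)-a^j\bigr).
\end{align*}
This is a positive combination of vectors of $K_j$. One of them, $(v^j,p^1)-a^j=(0,p^1)$, is not parallel to $a^l-a^j$. Hence $a^l-a^j$ is not extreme either.

Therefore a monotone path from $x^0:=a^1$ to the optimum visits $a^1,a^2,\dots,a^{U-1}$, and it has $2^s-2$ edges. Finally, $\gap(x^0)=W(U-2)<2^{6s+4}$, and gaps are integers. So for $\eta\le2^{-6s-4}$, induction along the path shows that every $\eta$-monotone path from $x^0$ is monotone. \qed

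\subsection{Proof of Theorem \ref{thm:poly}}

We follow an edge path of $P$ by an edge path of $Q$, using the proximity argument of Cook, Gerards, Schrijver and Tardos \cite{CGST}. Put $R:=r\Gamma$ and $S:=P\cap\Z^m$. Given $x\in S$ and $y\in P$, decompose $y-x=\sum_j\alpha_jg^j$ as in \eqref{conformal}. Then $y-\alpha_jg^j\in P$ for all $j$, and $x+g^j\in S$ whenever $\alpha_j\ge1$.

First, every vertex $x$ of $Q$ satisfies $\|x-y\|_\infty\le R$ for some vertex $y$ of $P$. Indeed, choose a linear function $f$ whose unique minimizer over $Q$ is $x$. As $P$ and $Q$ have the same recession cone, $f$ attains its minimum over $P$ at a vertex $y$. The optimality of $y$ gives $f(g^j)\le0$ for all $j$. The uniqueness of $x$ then forces $\alpha_j<1$ for all $j$.

Next, let $F$ be a vertex or an edge of $P$. Let $Z(F)$ be the set of coordinates that vanish on $F$, and let $\sigma(x):=\sum_{i\in Z(F)}x_i$. Define a face $\widehat F$ of $Q$ by minimizing first $\sigma$ and then, in increasing order of $i$, each $x_i$ with $i\in Z(F)$. The coordinates in $Z(F)$ are constant on $\widehat F$, and $\{v\in\ker(A):v_{Z(F)}=0\}$ is the direction space of $F$. Hence $\dim\widehat F\le\dim F$.

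Suppose that $x\in S$ minimizes $\sigma$, and decompose $y-x$ for some $y\in F$. Every $g^j$ is nonpositive on $Z(F)$. If it is nonzero there, then $\sigma(g^j)<0$, and so $\alpha_j<1$. Thus
\begin{equation}\label{prox}
x_i\le R\qquad\text{for all } i\in Z(F).
\end{equation}
By Lemma~\ref{lem:descent}, every vertex of $Q$ that satisfies \eqref{prox} is within $2mR$ steps of $\widehat F$. At most $mR$ steps minimize $\sigma$, and after that at most $R$ steps are needed for each coordinate.

Let $y$ and $y'$ be the ends of a bounded edge $F$ of $P$. Since $Z(F)\subseteq Z(y)\cap Z(y')$, the vertices $\widehat y$ and $\widehat{y'}$ of $Q$ both satisfy \eqref{prox}. As $\dim\widehat F\le1$, their distance is at most $4mR+1$. By the first step, every vertex of $Q$ is within $2mR$ steps of some $\widehat y$. Altogether,
\[
\diam(Q)\le4mR+(4mR+1)\diam(P)\le9nr\Gamma\,(\diam(P)+1).
\]

Let $\kappa\le\Gamma$ be the largest ratio between the absolute values of two nonzero entries of a circuit. The bound of Dadush and H\"ahnle \cite{DH}, in the form given in \cite{ENV}, states that $\{x\in\R^m:Ax=b,\ x\ge0\}$ has diameter $O(r^3(m-r)\kappa\log(m+\kappa))$. Substituting it gives the second claim. \qed

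\section{Concluding remarks}

Integer and mixed-integer hulls inherit a quasi-polynomial diameter bound from the size of their relaxations, however many facets they have. For ILPs, short paths can be chosen nearly monotone, but exactly monotone paths can all be exponentially long. So the separation between edge steps and Graver steps is exponential for augmentation algorithms.

Three questions remain. First, we have not decided whether $\diam(Q)$ is polynomial in $n$ and $\log\Delta$. A positive answer would include the corresponding open problem for LPs (see \cite[Section 4.5]{Santos}), but a counterexample may be easier to find among integer hulls. Second, when $m$ and $r$ are fixed, the number of vertices can be of order $(\log\Delta)^{r-1}$ \cite{BHL}. Corollary~\ref{cor:ineq} bounds the diameter by $O((\log\Delta)^{2\log m+2})$, and Rubin's examples give only $\Omega(\log\Delta)$. We do not know the right exponent. Third, our proof consults the distance layers of the graph of $Q$. It would be interesting to construct nearly monotone paths of comparable length efficiently, given an oracle for optimizing over $Q$.

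\end{document}
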